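\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title{Interior Point Methods with Logarithmically Many Iterations\\ for Incoherent Compressed Sensing with Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fountoulakis, Gondzio and Zhlobich set the goal of solving Compressed Sensing problems by an interior point method (IPM) in $\Oh(\log n)$ iterations, each of cost $\Oh(n\log n)$. We prove that this goal is attained for incoherent fast transforms and signals with random signs.

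Let the measurements be $m\ge Ck\log n$ random rows of a discrete cosine or Hadamard matrix. Let the signal have an arbitrary fixed support of size $k\ge\log n$, arbitrary fixed magnitudes and independent random signs. We give a primal--dual IPM, with continuation and weighted centering targets, which takes only full steps. With high probability it stays strictly interior and reaches any inverse polynomial accuracy in $\Oh(\log n)$ iterations. This holds for exact Newton directions, and also for inexact directions which cost two fast transforms each. With Gaussian noise, a regularization parameter of the usual order and $m\ge Ck\log^3n$, the method converges at the same rate to the exact Basis Pursuit Denoising solution. No nondegeneracy assumption is needed.

We also analyze the classical full-step primal--dual method for linear programming. For noiseless problems of the same kind, with $m/n$ bounded below and $m\ge Ck\log^2n$, its barrier parameter can be reduced by a constant factor at every iteration. The general theory allows only a factor $1-\Oh(1/\sqrt n)$.

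\medskip\noindent
\textbf{Keywords:} Matrix-free Interior Point, Iteration Complexity, Compressed Sensing, Basis Pursuit, Random Signs.

\noindent\textbf{MSC:} 90C05, 90C06, 90C20, 90C51, 94A12.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\R^{m\times n}$ with $m<n$, and let a vector $x^\natural$ with $k$ nonzero entries be observed through $b=Ax^\natural$. In Compressed Sensing (CS) one recovers $x^\natural$ by solving the Basis Pursuit problem \cite{CDS}
\begin{equation}\label{BP}
\mbox{BP:}\qquad \min_{x\in\R^n}\ \|x\|_1\quad\mbox{s.t.}\quad Ax=b.
\end{equation}
For noisy data $b=Ax^\natural+e$ one solves Basis Pursuit Denoising instead,
\begin{equation}\label{BPDN}
\mbox{BPDN:}\qquad \min_{x\in\R^n}\ \tau\|x\|_1+\tfrac12\|Ax-b\|_2^2 .
\end{equation}
In large applications $A$ is a set of rows of a fast orthogonal transform. It is dense and is never stored, but it can be applied in $\Oh(n\log n)$ operations.

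Interior point methods (IPMs) which access $A$ only through such products were developed in \cite{CDS,Kim} and by Fountoulakis, Gondzio and Zhlobich \cite{FGZ}. The last paper formulates the ideal for this approach: $\Oh(\log n)$ iterations, at a cost of at most $\Oh(n\log n)$ each. It proves that a simple preconditioner clusters the spectrum of the Newton matrix near optimality, and it observes convergence in $10$ to $20$ iterations. The number of iterations is not analyzed there. The following results bear on the question.
\begin{itemize}
\item \emph{General IPM theory} gives $\Oh(\sqrt n\log(n/\varepsilon))$ iterations for accuracy $\varepsilon$ \cite{KMY,MA}, also with inexact directions \cite{G13}. For linear programs, the weighted path of Lee and Sidford \cite{LS} replaces $\sqrt n$ by $\sqrt m$, up to logarithms.
\item \emph{Probabilistic arguments} of Mizuno, Todd and Ye \cite{MTY} anticipate a logarithmic dependence on $n$. They treat the subspace met at each iteration as freshly random, which is a heuristic. The rigorous analysis of a random linear program in \cite{AJPY} gives a bound polynomial in $n$.
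\item \emph{Later work on second-order methods for CS} includes further analyses of preconditioners \cite{DFG,Kuang}. These concern the cost of one Newton system. For iteratively reweighted least squares, \cite{KMS} proves a global linear rate which deteriorates with the dimension.
\item \emph{First-order methods}, such as iterative hard thresholding \cite{BD} and proximal gradient homotopy \cite{XZ}, need only logarithmically many matrix-vector products under restricted isometry type conditions.
\end{itemize}
To our knowledge, no logarithmic iteration bound has been published for an IPM on CS problems with fast measurement matrices.

We prove such bounds in the model of Cand\`es and Romberg \cite{CR}. The support and the magnitudes of $x^\natural$ are arbitrary and fixed, and its signs are independent and uniform. Our theorems are stated for a deterministic matrix $A$, in terms of two quantities defined in Section~\ref{sec:matrices}. Suppose, for example, that $A$ consists of $m$ random rows of a discrete cosine or Hadamard matrix, that $k\ge\log n$, and that at most $n$ iterations are performed. Then the following statements hold with high probability.
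\begin{enumerate}
\item If $m\ge Ck\log n$, a weighted primal--dual IPM with full steps solves BP to accuracy $\varepsilon$ in $\Oh(\log(1/\varepsilon))$ iterations (Theorem~\ref{thm:bp}). The directions may be exact, or they may be obtained from one application of the preconditioner of \cite{FGZ}. In the second case an iteration costs $\Oh(n\log n)$. The number of measurements has the same order as in the recovery theorem of \cite{CR}.
\item If the noise is Gaussian with standard deviation $\varsigma$, $\tau$ is a large constant multiple of $\varsigma\sqrt{(m/n)\log n}$, and $m\ge Ck\log^3n$, the same bounds hold for computing the exact minimizer of BPDN (Theorem~\ref{thm:bpdn}). They do not depend on how close the problem is to being degenerate.
\item If $m/n$ is bounded below and $m\ge Ck\log^2n$, the classical unweighted full-step method \cite{KMY,MA} solves BP in $\Oh(\log(n/\varepsilon))$ iterations, when its barrier parameter is reduced by a suitable constant factor (Theorem~\ref{thm:classical}).
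\end{enumerate}
Accuracy is measured relative to a bound on $\|x^\natural\|_\infty$. With $\varepsilon=n^{-\Oh(1)}$, the first two statements are the goal of \cite{FGZ}.

The difficulty is that an IPM is blocked as soon as a single variable reaches the boundary. Spectral estimates control a direction in the Euclidean norm, and so they lose a factor $\sqrt k$ in each coordinate. Random signs should recover this factor, but after the first step the Newton matrix itself depends on the signs. We write the whole run of the method as $n$ scalar recursions coupled through $A^\T A$. We then show that the matrix which records the effect of flipping each sign has bounded \emph{spectral} norm (Lemma~\ref{lem:main}). This gives Gaussian tails in every coordinate at every iteration. The approach is related to leave-one-out analyses of gradient methods \cite{MWCC}, which use independent rows, and to the study of message passing on randomly signed matrices \cite{DLS}, which concerns a fixed number of iterations.

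Section~\ref{sec:matrices} collects the properties of matrices and signs that we use. Section~\ref{sec:method} describes the weighted method. Section~\ref{sec:coupled} proves the estimate for coupled recursions. It is applied to the weighted method in Section~\ref{sec:weighted} and to the classical method in Section~\ref{sec:classical}. Section~\ref{sec:fast} gives the operation counts for fast transforms.

\section{Properties of Measurement Matrices and Random Signs}\label{sec:matrices}

Fix a set $\W\subset\{1,\dots,n\}$ of size $k\ge1$, with complement $\N$. The signal is
\begin{equation}\label{model}
x^\natural_i=\xi_i\alpha_i\quad(i\in\W),\qquad x^\natural_i=0\quad(i\in\N),
\end{equation}
where the magnitudes $0<\alpha_i\le R$ are fixed and $\xi$ is uniform on $\{\pm1\}^\W$. The bound $R$ is known to the algorithm. We fix a number of iterations $T\ge1$ and a failure probability $p\in(0,1)$, and put
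\[
L=\log(2nT/p).
\]
The letter $C$ denotes constants whose value may change from line to line. They are absolute unless stated otherwise. The entrywise product is written $\circ$.

Let $\rho=m/n$, and define
\begin{equation}\label{GE}
G=\rho^{-1}A^\T A,\qquad E=G-I_n,\qquad \delta=\|E_{\W\W}\|_2,\qquad \eta=\max_{1\le i\le n}\|E_{i\W}\|_2 .
\end{equation}
Thus $\delta$ measures the conditioning of the columns in $\W$, and $\eta$ measures their correlation with any single column. These quantities are standard in recovery proofs with random signs \cite{CR,Tropp08,CP}. They refer to one support only, and no restricted isometry property is assumed. We also use a weak bound on the size of $A$.
\begin{itemize}
\item \textbf{P1:} $\|A\|_2^2\le m$, and $G_{ii}\le2$ for all $i$. In particular, $\|E\|_2\le n$.
\end{itemize}
The next estimate follows the argument of \cite{CR}.

\begin{lemma}\label{lem:matrix}
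Let $U\in\R^{n\times n}$ be orthogonal with $|U_{ij}|\le K/\sqrt n$, and let $A$ consist of a uniformly random set of $m\ge K^2kL$ of its rows. With probability at least $1-p$,
\[
\max\Bigl(\delta,\ \max_i|E_{ii}|\Bigr)\le CK\sqrt{\frac{kL}{m}},\qquad
\eta\le C\Bigl(K\sqrt{\frac{k+L}{m}}+\frac{K^2\sqrt k\,L}{m}\Bigr).
\]
\end{lemma}

\begin{proof}
We use two inequalities for a sum $X=\sum_lX_l$ of independent centered terms with $\|X_l\|_2\le\beta$.
\begin{itemize}
\item For symmetric $k\times k$ matrices with $\|\sum_l\Ex X_l^2\|_2\le v$, one has $\|X\|_2\le C(\sqrt{vu}+\beta u)$ with probability at least $1-2ke^{-u}$ \cite{Tropp12}.
\item For vectors with $\|\sum_l\Ex X_lX_l^\T\|_2\le v$, one has $\|X\|_2\le2\Ex\|X\|_2+C(\sqrt{vu}+\beta u)$ with probability at least $1-3e^{-u}$ \cite{Tal}.
\end{itemize}
First select each row $U_l^\T$ independently with probability $\rho$, with indicator $\chi_l$. Then $E=\sum_l(\chi_l/\rho-1)U_lU_l^\T$. The first inequality applies to $E_{\W\W}$, and to each $E_{ii}$, with $\beta=v=K^2k/m$. The second applies to $E_{i\W}$ with $\beta=K^2\sqrt k/m$ and $v=K^2/m$, and here $\Ex\|E_{i\W}\|_2^2\le K^2k/m$. Take $u=10L$ and a union bound. Finally, condition on selecting exactly $m$ rows, an event of probability at least $1/(n+1)$.
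\end{proof}

For noisy problems we shall condition on the magnitudes of the solution. The signs are then no longer independent, which leads to the following notion.

\begin{definition}
A random $\xi\in\{\pm1\}^\W$ is \emph{weakly dependent} if its law is proportional to $\exp(\frac12\xi^\T J\xi)$, with $J$ symmetric and $\|J\|_2\le1/8$.
\end{definition}

Write $\xi^{(j)}$ for $\xi$ with its $j$th sign reversed. The next proof uses the decomposition of Bauerschmidt and Bodineau \cite{BB}.

\begin{lemma}\label{lem:conc}
Let $\xi$ be weakly dependent. Let $f(-\xi)=-f(\xi)$ and $\sum_j(f(\xi^{(j)})-f(\xi))^2\le\ell^2$ for all $\xi$. Then
\[
\Pr(|f(\xi)|>u)\le4\exp\bigl(-u^2/(8\ell^2)\bigr).
\]
\end{lemma}

\begin{proof}
Adding $I/4$ to $J$ does not change the law, so assume $I/8\preceq J\preceq3I/8$. Given $\xi$, draw $Y$ from the Gaussian law with mean $J\xi$ and covariance $J$. The joint density is proportional to $\exp(Y^\T\xi-\frac12Y^\T J^{-1}Y)$, so the signs are independent given $Y$. Put $\bar f(Y)=\Ex[f\,|\,Y]$. For independent signs, the hypothesis on $f$ gives $\operatorname{Var}(f\,|\,Y)\le\ell^2$ and
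\[
\Pr\bigl(|f-\bar f(Y)|>u\ \big|\ Y\bigr)\le2e^{-u^2/(2\ell^2)},
\]
see \cite[Theorems 3.1 and 6.7]{BLM}. The gradient of $\bar f$ is $\operatorname{Cov}(f,\xi\,|\,Y)$, whose norm is at most $\ell$ by the Cauchy--Schwarz inequality.

The density of $Y$ is proportional to $e^{-V}$, where $V=\frac12Y^\T J^{-1}Y-\sum_j\log\cosh Y_j$ has Hessian at least $I$. Under such a law an $\ell$-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2\ell^2)}$ \cite[Chapter 5]{Ledoux}. The mean of $\bar f$ is zero because $f$ is odd. Apply both bounds with $u/2$.
\end{proof}

\section{Primal--Dual Problems and a Weighted Matrix-free IPM}\label{sec:method}

As in \cite{FGZ}, write $x=u-v$, $z=[u\,;\,v]\ge0$ and $F^\T=[A\ \ {-A}]$. After division by $\rho$, problem \eqref{BPDN} becomes the minimization of $c^\T z+\frac12z^\T Qz$ over $z\ge0$, where
\[
Q=\begin{bmatrix}G&-G\\-G&G\end{bmatrix},\qquad c=\lambda1_{2n}-\rho^{-1}Fb,\qquad\lambda=\tau/\rho .
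\]
Let $\hat z$ consist of the positive and negative parts of a vector $\hat x$. It is optimal if and only if
\begin{equation}\label{KKT}
\hat s:=c+Q\hat z\ge0,\qquad\hat s^\T\hat z=0 .
\end{equation}
For BP we put $\tau=0$. Then \eqref{KKT} holds for $\hat x=x^\natural$, with $\hat s=0$.

For $z,s>0$ let $Z=\diag(z)$, $S=\diag(s)$ and $\Theta=S^{-1}Z$. The Newton equations $Q\Delta z-\Delta s=f_z$ and $S\Delta z+Z\Delta s=f_s$ reduce to
\begin{equation}\label{newton}
H\Delta z=f_z+Z^{-1}f_s,\qquad\Delta s=Z^{-1}f_s-\Theta^{-1}\Delta z .
\end{equation}
The Newton matrix and its preconditioner are those of \cite{FGZ}, in our scaling:
\[
H=\Theta^{-1}+Q,\qquad P=\Theta^{-1}+\begin{bmatrix}I_n&-I_n\\-I_n&I_n\end{bmatrix}.
\]
Both are positive definite, and a system with $P$ is solved in $\Oh(n)$ operations.

We change only the right hand side, in two ways. First, $\lambda$ is replaced by $\lambda+r$, where $r$ decreases geometrically. This is the continuation used in first-order methods \cite{HYZ,XZ}. Second, the target for the product $z_js_j$ depends on $(z_j-s_j)/r$, so that variables which are clearly at their bound receive almost no barrier weight. Nonuniform targets are familiar from target-following methods \cite{JRTV}, centrality correctors \cite{G96} and weighted paths \cite{LS}.

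Let $\gamma>0$ be a sufficiently small absolute constant. Fix a nondecreasing piecewise polynomial function $\omega$ of class $C^3$, with $\omega=0$ on $(-\infty,-1/2]$ and $\omega=1/4$ on $[-1/4,\infty)$. Put
\[
w(\beta)=w_0+\omega(\beta),\qquad w_0=\gamma^2/n^2 .
\]
The function $w$ is applied to vectors entrywise.

\medskip
\noindent\textbf{Weighted Primal--Dual Matrix-free IPM}
\begin{enumerate}
\item Set $r_0=4R$, $s^0=c+r_01_{2n}$ and $z^0_j=w_0r_0^2/s^0_j$.
\item For $t=0,\dots,T-1$, with $(z,s)=(z^t,s^t)$, set $r_{t+1}=(1-\gamma)r_t$ and
\[
f_z=s-c-r_{t+1}1_{2n}-Qz,\qquad f_s=\tfrac12\Bigl(r_t^2\,w\bigl((z-s)/r_t\bigr)-Zs\Bigr).
\]
Compute $\Delta z$ by one of the following rules, the same rule throughout the run.
\begin{itemize}
\item[(N)] Take any $\Delta z$ with $\|f_z+Z^{-1}f_s-H\Delta z\|_2\le\gamma^2r_{t+1}$.
\item[(P)] Take $\Delta z=P^{-1}(f_z+Z^{-1}f_s)$.
\end{itemize}
Compute $\Delta s$ from \eqref{newton}, and set $z^{t+1}=z+\Delta z$ and $s^{t+1}=s+\Delta s$.
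\end{enumerate}

Rule (N) covers exact Newton directions, as well as preconditioned conjugate gradients stopped at the stated residual. Under rule (P) an iteration needs one product with $A$, one with $A^\T$, and $\Oh(n)$ further operations. There is no line search and no projection, so positivity of the iterates is part of what must be proved.

\section{Coupled Scalar Recursions}\label{sec:coupled}

In this section each coordinate $i$ receives a sequence of inputs $h_i=(h_i^0,\dots,h_i^T)$ and returns a sequence of outputs $d_i=(d_i^0,\dots,d_i^T)$. We write $h^t,d^t\in\R^n$ for the values at time $t$. Fix $B\ge1$ and a nonnegative matrix $\Gamma=(\Gamma_{ta})_{0\le t,a\le T}$ whose row sums are at most $B$.

\begin{definition}
A $C^2$ map $\varphi:\R^{T+1}\to\R^{T+1}$ is \emph{$(\kappa_1,\kappa_2)$-regular} if, everywhere and for all $t,a$,
\[
|\partial_a\varphi^t|\le\kappa_1\Gamma_{ta},\qquad\sum_{a'}|\partial_a\partial_{a'}\varphi^t|\le\kappa_2\Gamma_{ta}.
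\]
\end{definition}

For such a map, the first-order Taylor remainder of $\varphi^t$ at an increment $y$ is at most $\kappa_2\sum_a\Gamma_{ta}y_a^2$ in absolute value. Extend $\xi$ by $\xi_i=1$ for $i\in\N$, and consider the system
\begin{equation}\label{coupled}
d_i=\xi_i\,\varphi_i(\xi_ih_i)\quad(1\le i\le n),\qquad h^t=Ed^t\quad(0\le t\le T).
\end{equation}

\begin{lemma}\label{lem:main}
For $i\in\W$ let $\varphi_i$ be $(1,1)$-regular with $|\varphi_i^t|\le B$. For $i\in\N$ let $\varphi_i$ be odd and $(\theta^2,\theta)$-regular, where $\theta\ge0$. Put $\nu=1+\|E\|_2$. Suppose that $\delta$, $\eta$ and $\theta\nu^2$ are below a positive threshold which depends only on $B$. Then \eqref{coupled} has a unique solution for each $\xi$. It is odd in $\xi$, and for all $i$, $t$ and $\xi$,
\begin{equation}\label{sens}
\boxed{\ \Bigl(\sum_{j\in\W}\bigl(h_i^t(\xi^{(j)})-h_i^t(\xi)\bigr)^2\Bigr)^{1/2}\le8B^2(\eta+\theta^2\nu^2).\ }
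\end{equation}
\end{lemma}

\begin{proof}
If $\theta=0$, the maps $\varphi_i$ with $i\in\N$ vanish and satisfy the hypothesis for every $\theta>0$. It is therefore enough to treat $\theta>0$.

\emph{Existence.} Use the norm $\max_t\max(\|d^t_\W\|_2,\|d^t_\N\|_2/\theta)$ on outputs. A change of norm one in $d$ changes $h^t_\W$ by at most $\delta+\nu\theta$ and $h^t_\N$ by at most $2\nu$, in the Euclidean norm. Hence \eqref{coupled} is a fixed point equation for $d$ with Lipschitz constant at most $\max(B(\delta+\nu\theta),2B\theta\nu)\le1/2$. The solution exists and is unique. If $d$ solves the system for $\xi$, then $-d$ solves it for $-\xi$. Reversing one sign changes the fixed point map by at most $2B$, and so it changes the solution by at most $4B$.

\emph{Difference matrices.} Fix $\xi$. Let $D^t$ be the $n\times k$ matrix with columns $d^t(\xi^{(j)})-d^t(\xi)$, and let $Y^t=ED^t$. Subscripts $\W$ and $\N$ select rows. Write $\row(M)$ and $\col(M)$ for the largest Euclidean norm of a row and of a column of $M$. We must bound $\row(Y^t)$. The previous paragraph gives
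\begin{equation}\label{cols}
\col(Y^t_\W)\le4B(\delta+\nu\theta)\le1,\qquad\col(Y^t_\N)\le8B\nu .
\end{equation}
Put $M_\W=\max_t\|D^t_\W\|_2$ and $M_\N=\max_t\|D^t_\N\|_2$. Then
\begin{equation}\label{Ybounds}
\|Y^t_\W\|_2\le\delta M_\W+\nu M_\N,\qquad\|Y^t_\N\|_2\le\nu(M_\W+M_\N),\qquad\row(Y^t)\le\eta M_\W+\nu M_\N .
\end{equation}

Expand each $\varphi_i$ at the point $\xi_ih_i(\xi)$, which does not depend on $j$. This gives
\begin{equation}\label{taylor}
D^t=\sum_a\Lambda^{ta}Y^a+\mathcal R^t+V^t .
\end{equation}
Here $\Lambda^{ta}$ is diagonal, with entries $\partial_a\varphi_i^t$. The matrix $V^t$ accounts for the explicit reversal of $\xi_j$ in the $j$th equation. Its only nonzero entries are in the positions $(j,j)$, and they are at most $2B$ in absolute value. The remainder satisfies
\[
|\mathcal R^t_{ij}|\le\sum_a\Gamma_{ta}(Y^a_{ij})^2\quad(i\in\W),\qquad|\mathcal R^t_{ij}|\le\theta\sum_a\Gamma_{ta}(Y^a_{ij})^2\quad(i\in\N).
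\]

\emph{The remainder in spectral norm.} For any matrix $M$, the row sums of $M\circ M$ are at most $\row(M)^2$ and its column sums are at most $\col(M)^2$. Schur's test gives
\[
\|M\circ M\|_2\le\row(M)\col(M)\le\|M\|_2\col(M).
\]
A matrix dominated entrywise in absolute value by a nonnegative matrix has no larger spectral norm. Therefore \eqref{cols}--\eqref{taylor} yield
\begin{align*}
M_\W&\le2B(\delta M_\W+\nu M_\N)+2B,\\
M_\N&\le B\theta^2\nu(M_\W+M_\N)+8B^2\theta\nu(\eta M_\W+\nu M_\N).
\end{align*}
Since $\theta\nu^2$ is small, the second inequality implies $\nu M_\N\le(2B\theta^2\nu^2+\eta)M_\W$. The first then implies $M_\W\le4B$. Substituting both bounds in the last inequality of \eqref{Ybounds} proves \eqref{sens}.
\end{proof}

Regular maps arise from recursions which forget their past. For $\theta>0$ let $\chi_\theta$ be a smooth odd function with $\chi_\theta(h)=h$ for $|h|\le\theta/2$, and with $|\chi_\theta|\le\theta$, $|\chi_\theta'|\le1$ and $|\chi_\theta''|\le C/\theta$. It acts on sequences entrywise.

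\begin{lemma}\label{lem:memory}
For inputs $(h_0,\dots,h_T)\in[-\gamma,\gamma]^{T+1}$, define states $X_t$ of dimension at most three and outputs $\varphi^t$ by
\[
X_{t+1}=\Psi_t(X_t,h_t,h_{t+1}),\qquad\varphi^{t+1}=\Omega_t(X_t,h_t,h_{t+1}),
\]
with $X_0$ and $\varphi^0$ constant. Suppose that $\Psi_t$ and $\Omega_t$ are $C^3$ near all trajectories. Suppose also that along all trajectories $\|\partial_X\Psi_t\|_2\le3/4$, and that the outputs and the derivatives of $\Psi_t,\Omega_t$ of orders one to three are bounded by $C_1$. Then there are a constant $B\ge C_1$ and entries $\Gamma_{ta}$ with row sums at most $B$, determined by $C_1$ and $\gamma$ alone, such that
\begin{enumerate}
\item $h\mapsto\varphi(\chi_\gamma(h))$ is $(1,1)$-regular;
\item if $\varphi$ is odd and its derivative at $0$ vanishes, then $h\mapsto\varphi(\chi_\theta(h))$ is $(\theta^2,\theta)$-regular for every $0<\theta\le\gamma$.
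\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof depend on $C_1$. Consider a derivative of order $l\le3$ with respect to $h_{a_1},\dots,h_{a_l}$, and let $a$ be the smallest of these indices. Applied to $X_t$ or $\varphi^t$, it vanishes if some index exceeds $t$. We claim that otherwise it is $\Oh((4/5)^{t-a})$.

By the chain rule, the derivative of $X_{t+1}$ equals $\partial_X\Psi_t$ times the same derivative of $X_t$, plus a bounded number of further terms. Each further term is a bounded coefficient times a product of lower-order derivatives of $X_t$ and derivatives of $h_t,h_{t+1}$. One factor in the product involves $h_a$. By induction on $l$, these terms are $\Oh((4/5)^{t-a})$. Since $3/4<4/5$, summing the recursion proves the claim for the states. The chain rule then gives it for the outputs.

Summing over all indices but one, the quantities
\[
|\partial_a\varphi^t|,\qquad\sum_{a'}|\partial_a\partial_{a'}\varphi^t|,\qquad\sum_{a',a''}|\partial_a\partial_{a'}\partial_{a''}\varphi^t|
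\]
are bounded by $\Gamma^0_{ta}=C(t-a+1)^2(4/5)^{t-a}$ for $a\le t$, and by $\Gamma^0_{ta}=0$ for $a>t$. The row sums of $\Gamma^0$ are bounded independently of $T$. The first assertion follows with $\Gamma=C\Gamma^0/\gamma$.

In the second case the first and second derivatives of $\varphi$ vanish at $0$. On $[-\theta,\theta]^{T+1}$ the first two quantities above are therefore at most $\theta^2\Gamma^0_{ta}$ and $\theta\Gamma^0_{ta}$. The chain rule and $|\chi_\theta''|\le C/\theta$ give the assertion.
\end{proof}

\section{Convergence of the Weighted Method}\label{sec:weighted}

\subsection{A single complementary pair}

We first study one pair $(z_j,s_j)$, measured in units of $r_t$, and treat the influence of all other variables as an input. Let $a_0\in[0,1/4]$, $a_t=a_0(1-\gamma)^{-t}$ and $h_0,\dots,h_T\in[-\gamma,\gamma]$. Define scalars $z_t,s_t$ by
\begin{equation}\label{pair}
\begin{gathered}
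z_t-s_t=\beta_t:=a_t-1-h_t,\qquad z_0s_0=w_0,\quad z_0,s_0>0,\\
s_t\Delta z+z_t\Delta s=f_t:=\tfrac12\bigl(w(\beta_t)-z_ts_t\bigr),
\end{gathered}
\end{equation}
where $\Delta z=(1-\gamma)z_{t+1}-z_t$ and $\Delta s=(1-\gamma)s_{t+1}-s_t$. The outputs are $\varphi^0=-a_0$ and
\begin{equation}\label{outputs}
\varphi^{t+1}=z_{t+1}-a_{t+1}\ \mbox{ for rule (N)},\qquad\varphi^{t+1}=\frac{z_t-a_t}{1-\gamma}\ \mbox{ for rule (P)}.
\end{equation}

\begin{lemma}\label{lem:pair}
If $\gamma$ is small enough, then \eqref{pair} is well defined, $z_t>0$, $0<s_t\le5/4$ and $|\Delta s|\le C\gamma$. Both maps \eqref{outputs} satisfy the hypotheses of Lemma~\ref{lem:memory}, with state $f_t$ and an absolute constant $C_1$.
\end{lemma}

\begin{proof}
We show by induction that $z_t,s_t>0$ and $|f_t|\le C_0\gamma$ for an absolute constant $C_0$. Since $\beta_0\le-1/2$, we have $f_0=0$.

Assume the claim at time $t$, and drop the index. If $\beta\ge-1/4$, then $zs=w(\beta)-2f\ge1/8$. So in every case
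\begin{equation}\label{sum}
z+s=\sqrt{\beta^2+4w(\beta)-8f}\ \ge\ \max(1/4,|\beta|).
\end{equation}
The number $\Delta\beta=\Delta z-\Delta s=\gamma+h_t-(1-\gamma)h_{t+1}$ is at most $3\gamma$ in absolute value, however large $a_t$ is. Solving the two linear equations gives
\[
\Delta z=\frac{f+z\Delta\beta}{z+s},\qquad\Delta s=\frac{f-s\Delta\beta}{z+s},\qquad|\Delta z|,|\Delta s|\le4|f|+3\gamma .
\]
Since $f>-zs/2$, we get $(z+s)(z+\Delta z)>z(z+s/2-3\gamma)>0$. In the same way $s+\Delta s>0$.

The new product is $z_{t+1}s_{t+1}=(1-\gamma)^{-2}(zs+f+\Delta z\Delta s)$. Hence
\begin{equation}\label{frec}
2f_{t+1}=w(\beta_{t+1})-\frac{w(\beta)-f+\Delta z\Delta s}{(1-\gamma)^2},\qquad
\Delta z\Delta s=\frac{f^2+f\beta\Delta\beta-(w(\beta)-2f)(\Delta\beta)^2}{\beta^2+4w(\beta)-8f}.
\end{equation}
If $a_t\ge1$, then $w(\beta_{t+1})=w(\beta_t)$. Otherwise $|\beta_{t+1}-\beta_t|\le4\gamma$. Therefore
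\[
|f_{t+1}|\le\tfrac58|f_t|+C\gamma+(4|f_t|+3\gamma)^2,
\]
where $C$ depends only on $\omega$. The induction closes with $C_0=8C$ and $\gamma$ small.

If $\beta\le-1/2$, then $s\ge1/2$ and $zs\le C\gamma$, so $s=|\beta|+z\le1+C\gamma$. If $\beta>-1/2$, then $s(s-1/2)\le zs\le1/3$, so $s<1$. Thus $s\le5/4$, and $z-a=s-1-h$ is bounded.

By \eqref{sum}, the denominator in \eqref{frec} is at least a constant multiple of $1+\beta^2$. The numerator, its derivatives, and the derivatives of the denominator are $\Oh(1+|\beta|)$. So the recursion \eqref{frec} has bounded derivatives of orders one to three in $(f_t,h_t,h_{t+1})$, uniformly in $a_t$. The same holds for $s=\frac12(\sqrt{\beta^2+4w(\beta)-8f}-\beta)$, and hence for the outputs. Finally $\partial_f(\Delta z\Delta s)=\Oh(\gamma)$, which gives $\partial f_{t+1}/\partial f_t=\frac12+\Oh(\gamma)$.
\end{proof}

\subsection{The full system}

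The next lemma is phrased in terms of the signs of the \emph{solution}. It applies to all cost vectors with that solution at once, which is what we need for noisy data. We write $x^t=u^t-v^t$, where $z^t=[u^t\,;\,v^t]$.

\begin{lemma}\label{lem:full}
There is an absolute constant $c_0>0$ with the following property. Assume \textbf{P1}, $\delta\le c_0$ and $\eta\le c_0/\sqrt L$. Fix one of the rules (N), (P) and magnitudes $\hat\alpha\in[0,R]^\W$. Let $\hat x_\W=\xi\circ\hat\alpha$ and $\hat x_\N=0$. Then there is a set of sign vectors, of probability at least $1-p/2$ under every weakly dependent law, on which the following holds. For every $c$ satisfying \eqref{KKT} and all $0\le t\le T$,
\begin{equation}\label{conclusion}
\boxed{\ z^t>0,\qquad s^t>0,\qquad\|x^t-\hat x\|_\infty\le8R(1-\gamma)^t,\ }
\end{equation}
and all eigenvalues of $P^{-1}H$ at $(z^t,s^t)$ are within $\delta+8\gamma$ of $1$.
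\end{lemma}

\begin{proof}
Let $\B=\{i\in\W:\hat\alpha_i>0\}$. Each coordinate $i$ owns two indices $j$, one for $u_i$ and one for $v_i$. Put $\varpi_j=1$ for the first and $\varpi_j=-1$ for the second. Call $j$ \emph{tracked} if $\hat z_j>0$, and \emph{idle} otherwise. Each $i\in\B$ owns exactly one tracked index $j$, and for it $\varpi_j=\xi_i$ and $\hat s_j=0$.

\emph{Step 1: a model without idle variables.} For $i\in\B$ let $\varphi_i$ be the map \eqref{outputs} with $a_0=\hat\alpha_i/r_0$, with its inputs passed through $\chi_\gamma$. Let $\varphi_i=0$ for $i\notin\B$. By Lemmas \ref{lem:memory} and \ref{lem:pair}, Lemma~\ref{lem:main} applies with $\theta=0$ when $c_0$ is small. Let $\bar h$ be the solution of \eqref{coupled}. By \eqref{sens} and Lemma~\ref{lem:conc}, the event
\begin{equation}\label{good}
|\bar h_i^t|\le\gamma/4\qquad(1\le i\le n,\ \ 0\le t\le T)
\end{equation}
fails with probability at most $4n(T+1)\exp(-\gamma^2/(CB^4\eta^2))\le p/2$. This event does not involve $c$. From now on we fix $\xi$ in it.

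Consider also the perturbed system
\begin{equation}\label{perturbed}
d_i=\xi_i\varphi_i(\xi_ih_i),\qquad h^t=Ed^t+q^t,
\end{equation}
where each $q^t$ is supported on $\B$ and $\|q^t\|_2\le20\gamma^2$. In the norm $\max_t\|h^t_\W\|_2$ it is a contraction with constant $B\delta\le1/2$. Its solution is continuous in $q$, and $h^t$ depends only on $q^0,\dots,q^t$. Moreover $\|h^t_\W-\bar h^t_\W\|_2\le40\gamma^2$, and $|h_i^t-\bar h_i^t|\le40B\eta\gamma^2\le40\gamma^2$ for $i\in\N$. So $|h_i^t|\le\gamma/2$ for all $i$ and $t$, and the cutoff has no effect.

\emph{Step 2: the equations of the method.} For $t\ge1$ put $\tilde x^t=x^t$ under rule (N), and $\tilde x^t=x^{t-1}$ under rule (P). Let $\varrho^t$ be the residual $f_z+Z^{-1}f_s-H\Delta z$ of the step producing $z^t$ under rule (N), and let $\varrho^t=0$ under rule (P). Substitution in \eqref{newton} gives, for an index $j$ owned by $i$,
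\begin{equation}\label{slack}
s^t_j=\hat s_j+r_t+\varpi_j\bigl[(x^t-\hat x)+E(\tilde x^t-\hat x)\bigr]_i+\varrho^t_j .
\end{equation}
Given a positive iterate at time $t-1$ and the vector $\varrho^t$, equations \eqref{slack} and $S\Delta z+Z\Delta s=f_s$ determine $(z^t,s^t)$ uniquely, because $H$ and $P$ are nonsingular. At time $0$ we have $s^0_j=\hat s_j+r_0-\varpi_j(\hat x+E\hat x)_i$.

Let $x^t_{\rm id}$ and $\tilde x^t_{\rm id}$ be the contributions of the idle variables to $x^t$ and $\tilde x^t$. For $i\in\B$ with tracked index $j$, define
\begin{equation}\label{qdef}
q_i^0=-\xi_iz_j^0/r_0,\qquad q_i^t=\bigl[(x^t_{\rm id}+E\tilde x^t_{\rm id})_i+\xi_i\varrho^t_j\bigr]/r_t\quad(t\ge1).
\end{equation}
With this choice, the equations for the tracked pairs, divided by $r_t$, are exactly \eqref{pair} with inputs $\xi_ih_i$, coupled by \eqref{perturbed}. Suppose that the idle variables lie in $[0,4w_0r_{t-1}]$ at time $t-1$ and in $[0,4w_0r_t]$ at time $t$. Then \textbf{P1} gives
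\begin{equation}\label{idlesmall}
\|x^t_{\rm id}+E\tilde x^t_{\rm id}\|_2\le4(1+n)\sqrt n\,w_0r_{t-1}\le16\gamma^2r_t,
\end{equation}
and so $\|q^t\|_2\le20\gamma^2$.

\emph{Step 3: induction.} We claim that for every $t$ we have $\|q^t\|_2\le20\gamma^2$, that the tracked pairs are those given by \eqref{pair}, \eqref{perturbed} and \eqref{qdef}, and that all idle indices satisfy
\begin{equation}\label{idle}
0<z_j^t\le4w_0r_t,\qquad s_j^t\ge\tfrac23r_t .
\end{equation}
At time $0$ we have $\bar h^0=-E\hat x/r_0$. By \eqref{good}, all slacks are at least $\frac23r_0$, and all $z_j^0$ lie in $(0,\frac32w_0r_0]$. The claim follows for $t=0$.

Suppose the claim holds up to time $t-1$. The method then produces an iterate $(z^t,s^t)$ and a vector $\varrho^t$, which we hold fixed. Choose trial values in $[0,4w_0r_t]$ for the idle variables at time $t$. These determine $q^t$ by \eqref{qdef}, then $h^t$ by \eqref{perturbed}, then the tracked pairs by \eqref{pair}, and then trial idle slacks $s_j^t$ by \eqref{slack}. There are two cases.
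\begin{itemize}
\item If $j$ is owned by $i\notin\B$, then $|h_i^t|\le\gamma/2$ and \eqref{idlesmall} give $|s_j^t-\hat s_j-r_t|\le\gamma r_t$.
\item If $j$ shares its coordinate with a tracked index $j'$, adding the two equations \eqref{slack} gives $s_j^t=\hat s_j+2r_t-s_{j'}^t+\varrho^t_j+\varrho^t_{j'}$.
\end{itemize}
The same relations hold at time $t-1$, with $\varrho^0=0$. By Lemma~\ref{lem:pair}, in both cases $s_j^t\ge\frac23r_t$ and $|s_j^t-s_j^{t-1}|\le C\gamma r_{t-1}$.

By \eqref{idle} at time $t-1$, every idle index has weight $w_0$. Its linearized complementarity equation therefore prescribes the value
\[
z_j^{t-1}\Bigl(\frac32-\frac{s_j^t}{s_j^{t-1}}\Bigr)+\frac{w_0r_{t-1}^2}{2s_j^{t-1}}
\]
for $z_j^t$. This value is positive and at most $(2+\frac34+C\gamma)w_0r_{t-1}\le4w_0r_t$. We have thus defined a continuous map of the box of trial values into itself. By Brouwer's theorem it has a fixed point. There all equations of Step 2 hold, so by uniqueness the fixed point gives the actual iterate. This proves the claim.

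Positivity now follows from Lemma~\ref{lem:pair} and \eqref{idle}. For tracked indices $|z_j^t-\hat z_j|\le(1+\gamma)r_t$. Hence $\|x^t-\hat x\|_\infty\le2r_t$, which is \eqref{conclusion}.

\emph{Step 4: eigenvalues.} Let $y=[y_u\,;\,y_v]$ satisfy $y^\T Py=1$, and put $x=y_u-y_v$. Then $\|x\|_2\le1$. By \eqref{idle}, $\Theta_j\le6w_0$ at idle indices, so $\|x_\N\|_2^2\le12w_0$. Therefore
\[
|y^\T(H-P)y|=|x^\T Ex|\le\delta+2n\sqrt{12w_0}+12nw_0\le\delta+8\gamma .\qedhere
\]
\end{proof}

The last assertion shows that rule (P) computes the Newton direction with relative error at most $\delta+8\gamma$ in the norm induced by $P$. The noiseless theorem now follows directly.

\begin{theorem}\label{thm:bp}
There are absolute constants $\gamma,c_0>0$ with the following property. Let $A$ satisfy \textbf{P1}, $\delta\le c_0$ and $\eta\le c_0/\sqrt L$. Let $b=Ax^\natural$ with $x^\natural$ as in \eqref{model}. Run the weighted method with $\tau=0$ and either rule. With probability at least $1-p$, the signal $x^\natural$ is the unique solution of BP, and \eqref{conclusion} holds with $\hat x=x^\natural$ for all $t\le T$.
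\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:full} with $\hat\alpha=\alpha$, $J=0$ and $\hat s=0$. Since $G_{\W\W}$ is nonsingular, $x^\natural$ is the unique solution of BP whenever $|E_{i\W}G_{\W\W}^{-1}\xi|<1$ for all $i\in\N$ \cite{Fuchs}. By Lemma~\ref{lem:conc} with $\ell=4\eta$, this fails with probability at most $p/2$.
\end{proof}

\subsection{Noisy measurements}

With noise, the magnitudes of the solution depend on the signs, and some of them may be arbitrarily small. We show that the signs remain weakly dependent once these magnitudes are fixed. The proof uses the restricted problem on $\W$, as in \cite{Wainwright}. It also uses the change of variables from the noise to the solution and its subgradient, which appears in \cite{Zhou}.

\begin{theorem}\label{thm:bpdn}
There are absolute constants $\gamma,c_0,C_2>0$ with the following property. Let $b=Ax^\natural+e$, with $x^\natural$ as in \eqref{model} and with $e$ Gaussian of mean zero and covariance $\varsigma^2I_m$, $\varsigma>0$, independent of $\xi$. Let $\tau=\Lambda\varsigma\sqrt\rho$ with $\Lambda\ge C_2\sqrt L$. Suppose that $A$ satisfies \textbf{P1}, $\delta\le c_0/\Lambda^2$ and $\eta\le c_0/\sqrt L$. Run the weighted method with either rule. With probability at least $1-p$, BPDN has a unique solution $\hat x$, and \eqref{conclusion} holds for all $t\le T$.
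\end{theorem}

\begin{proof}
The vector $\bar e=\rho^{-1}A^\T e$ is Gaussian with covariance $(\lambda/\Lambda)^2G$. By \textbf{P1}, the bound $\|\bar e\|_\infty\le\lambda/4$ fails with probability at most $2ne^{-\Lambda^2/64}\le p/4$.

Let $\soft(y)=\operatorname{sign}(y)\max(|y|-\lambda,0)$ act entrywise. For $\zeta\in\R^\W$ put $d(\zeta)=\soft(\alpha+\zeta)-\alpha$ and $D(\zeta)=\diag(d(\zeta))$. For $\vartheta\in[0,1]$ let $\zeta^\vartheta$ solve
\begin{equation}\label{zeta}
\xi\circ\zeta+\vartheta E_{\W\W}D(\zeta)\xi=\bar e_\W .
\end{equation}
The map $d$ is $1$-Lipschitz and $\delta<1$. So for fixed $\xi$ the left side is a piecewise linear bi-Lipschitz bijection of $\R^\W$.

\emph{The conditional law of the signs.} The absolute value of the Jacobian determinant of this bijection is $|\det(I+\vartheta E_{\W\W}D')|$, where $D'$ is the diagonal Jacobian of $d$. It does not depend on $\xi$. Hence, given $\zeta^\vartheta=\zeta$, the law of $\xi$ is proportional to
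\[
\exp\Bigl(-\frac{\Lambda^2}{2\lambda^2}\,\xi^\T M^\T G_{\W\W}^{-1}M\xi\Bigr),\qquad M=\diag(\zeta)+\vartheta E_{\W\W}D(\zeta).
\]
Suppose that $\|\zeta\|_\infty\le\lambda$. Then $\|d(\zeta)\|_\infty\le2\lambda$, and
\[
\|M^\T G_{\W\W}^{-1}M-\diag(\zeta)^2\|_2\le C\delta\lambda^2 .
\]
The quantity $\xi^\T\diag(\zeta)^2\xi$ does not depend on $\xi$, and $C\delta\Lambda^2\le1/8$. So the conditional law is weakly dependent.

\emph{The size of $\zeta$.} Apply Lemma~\ref{lem:conc} conditionally to the linear functions $E_{i\W}D(\zeta)\xi$, with $\ell=4\eta\lambda$. Outside an event of probability at most $4n(k+1)\exp(-1/(2048\eta^2))\le p/4$, we obtain for all $\vartheta\in\{0,1/k,\dots,1\}$ the implication
\begin{equation}\label{gap}
\|\zeta^\vartheta\|_\infty\le\lambda\quad\Longrightarrow\quad\max_{1\le i\le n}|E_{i\W}D(\zeta^\vartheta)\xi|\le\lambda/4 .
\end{equation}
Assume \eqref{gap} and $\|\bar e\|_\infty\le\lambda/4$. By \eqref{zeta}, at each grid point $\|\zeta^\vartheta\|_\infty\le\lambda$ implies $\|\zeta^\vartheta\|_\infty\le\lambda/2$. Subtracting \eqref{zeta} at neighboring grid points then gives
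\[
\|\zeta^{\vartheta+1/k}-\zeta^\vartheta\|_2\le\frac{\delta}{(1-\delta)k}\|d(\zeta^\vartheta)\|_2\le4\delta\lambda\le\lambda/2 .
\]
Starting from $\zeta^0=\xi\circ\bar e_\W$, induction yields $\|\zeta^1\|_\infty\le\lambda/2$.

\emph{The solution.} Put $\hat\alpha=\soft(\alpha+\zeta^1)$, so that $0\le\hat\alpha\le\alpha$. Let $\hat x_\W=\xi\circ\hat\alpha$ and $\hat x_\N=0$, and set
\[
g=\rho^{-1}A^\T(b-A\hat x)=\bar e-G(\hat x-x^\natural).
\]
By \eqref{zeta}, $g_\W=\xi\circ(\alpha+\zeta^1-\hat\alpha)$, which is a subgradient of $\lambda\|\cdot\|_1$ at $\hat x_\W$. By \eqref{gap}, $\|g_\N\|_\infty\le\lambda/2$. Since $G_{\W\W}$ is nonsingular, $\hat x$ is the unique solution of BPDN, and \eqref{KKT} holds.

Finally, condition on $\zeta^1$ alone. Whenever $\|\zeta^1\|_\infty\le\lambda$, the magnitudes $\hat\alpha\in[0,R]^\W$ are fixed and $\xi$ is weakly dependent. So $\xi$ lies outside the set of Lemma~\ref{lem:full} with conditional probability at most $p/2$. That set does not depend on $c$. Adding the three failure probabilities proves the theorem.
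\end{proof}

\section{The Classical Primal--Dual Method}\label{sec:classical}

When $m$ is proportional to $n$, neither weights nor continuation are needed. Write BP as the linear program $\min\{1_{2n}^\T z:F^\T z=b,\ z\ge0\}$, with dual constraints $Fy+s=1_{2n}$, $s\ge0$. The classical full-step method \cite{KMY,MA} computes its next iterate from
\begin{equation}\label{classical}
F^\T(z+\Delta z)=b,\qquad F(y+\Delta y)+s+\Delta s=1_{2n},\qquad S\Delta z+Z\Delta s=\mu_{t+1}1_{2n}-Zs,
\end{equation}
with $\mu_{t+1}=(1-\gamma)\mu_t$. The general theory takes $\gamma$ of order $1/\sqrt n$. We start from $z^0=\mu_01_{2n}$, $y^0=0$ and $s^0=1_{2n}$, where $\mu_0=R/\gamma$.

\begin{theorem}\label{thm:classical}
For every $\rho_0\in(0,1)$ there are $\gamma,c_0,C>0$, depending only on $\rho_0$, with the following property. Let $AA^\T=I_m$, $\rho\ge\rho_0$, $\delta\le c_0$ and $\eta\le c_0/L$. Let $b=Ax^\natural$ with $x^\natural$ as in \eqref{model}. With probability at least $1-p$, the iterates of \eqref{classical} are strictly feasible for $1\le t\le T$, and
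\[
\boxed{\ |z_j^ts_j^t-\mu_t|\le\gamma\mu_t\ \mbox{ for all }j,\qquad\|x^t-x^\natural\|_\infty\le C\mu_t .\ }
\]
\end{theorem}

\begin{proof}
Constants in this proof depend on $\rho_0$. Put $\sigma=1-\gamma$ and $\kappa=2(1-\rho)/\rho$. With $g=A^\T y$, the slacks of $u_i$ and $v_i$ are $1-g_i$ and $1+g_i$. A prime marks the next iterate.

\emph{Step 1: decoupling.} For a scalar $\alpha$ and scalar inputs $h_1,\dots,h_T$, start from $(u,v,g)=(\mu_0,\mu_0,0)$. With $\Delta=g'-g$, define
\begin{equation}\label{scalarLP}
u'=\frac{\mu'+u\Delta}{1-g},\qquad v'=\frac{\mu'-v\Delta}{1+g},\qquad u'-v'=\alpha-\mu\bigl[\kappa(g'-\gamma g)+h'\bigr].
\end{equation}
The outputs are $d^0=0$ and $d'=-\frac2\rho(g'-\gamma g)-h'$. Reversing the signs of $\alpha$ and of the inputs exchanges $u$ and $v$, and reverses the signs of $g$ and $d$.

The first two equations in \eqref{scalarLP} are the complementarity equations of \eqref{classical}. Suppose that each coordinate $i$ follows \eqref{scalarLP} with $\alpha=x_i^\natural$, and that $h^t=Ed^t$ for all $t$. Then, as vectors,
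\begin{equation}\label{glue}
A^\T Ad'=\rho(d'+h')=-2(g'-\gamma g),\qquad x'-x^\natural=\mu\bigl[d'+2(g'-\gamma g)\bigr].
\end{equation}
By induction $g'$ lies in the range of $A^\T$. Also $A(x'-x^\natural)=\mu A(I-A^\T A)d'=0$. So both feasibility equations hold. The Newton system is nonsingular at positive points. As long as the scalar recursions stay positive, they therefore reproduce the iterates of \eqref{classical}.

\emph{Step 2: the scalar recursion.} Let $|\alpha|\le R$ and $|h_t|\le\gamma$. We use the state $X=(\pi_+,\pi_-,\iota)$, where
\[
\pi_+=u(1-g)/\mu,\qquad\pi_-=v(1+g)/\mu,\qquad\iota=(u-v-\alpha)/\mu+\kappa g .
\]
Initially $\pi_\pm=1$ and $|\iota|\le\gamma$. For $\pi_\pm>0$, the state determines $g$ as the unique root in $(-1,1)$ of
\begin{equation}\label{root}
\frac{\pi_+}{1-g}-\frac{\pi_-}{1+g}+\kappa g=\frac\alpha\mu+\iota .
\end{equation}
Put $\mathcal D=\pi_+(1+g)^2+\pi_-(1-g)^2+\kappa(1-g^2)^2$. For $\pi_\pm\in[\frac12,2]$ we have $\mathcal D\ge1$, and implicit differentiation gives
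\[
\partial_\iota g=\frac{(1-g^2)^2}{\mathcal D},\qquad\partial_{\pi_+}g=-\frac{(1-g)(1+g)^2}{\mathcal D},\qquad\partial_{\pi_-}g=\frac{(1+g)(1-g)^2}{\mathcal D}.
\]
These are smooth functions of $(g,\pi_+,\pi_-)$ on a compact set which includes $g=\pm1$. So the derivatives of $g$ of each fixed order are bounded, uniformly in $\alpha/\mu$.

Eliminating $\alpha$ between \eqref{scalarLP} and \eqref{root} gives $\Delta=(1-g^2)\Upsilon$, where
\[
\Upsilon=\frac{(\pi_+-\sigma)(1+g)-(\pi_--\sigma)(1-g)+(1-g^2)(\kappa\gamma g-\iota-h')}{\mathcal D}.
\]
Put $\beta_\pm=\pm(1\pm g)\Upsilon$. Then $1\mp g'=(1\mp g)(1-\beta_\pm)$, and
\begin{equation}\label{staterec}
\pi'_\pm=\Bigl(1+\frac{\pi_\pm\beta_\pm}{\sigma}\Bigr)(1-\beta_\pm)=1+\beta_\pm\Bigl(\frac{\pi_\pm}{\sigma}-1\Bigr)-\frac{\pi_\pm\beta_\pm^2}{\sigma},\qquad\iota'=-\frac{\kappa\gamma\Delta+h'}{\sigma}.
\end{equation}
Suppose that $|g|<1$, $|\pi_\pm-1|\le\gamma$ and $|\iota|\le2\gamma$. Then $\Upsilon=\Oh(\gamma)$, so $|g'|<1$, $\pi'_\pm=1+\Oh(\gamma^2)$ and $|\iota'|\le2\gamma$. For small $\gamma$ these conditions therefore hold at all times. In particular $u,v>0$.

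The state recursion and the outputs have bounded derivatives of orders one to three, and the outputs are bounded. In \eqref{staterec}, $\pi'_\pm-1$ is a sum of products of two factors of size $\Oh(\gamma)$, and $\iota'$ depends on the state only through $\gamma\Delta$. So the Jacobian with respect to the state is $\Oh(\gamma)$, and Lemma~\ref{lem:memory} applies.

\emph{Step 3: coordinates outside the support.} If $\alpha=0$, the output is an odd function of the inputs. By \eqref{scalarLP} and the definition of $d'$,
\[
d'=\frac{u'-v'}{\mu}-2(g'-\gamma g)=\frac{2\sigma g^3}{1-g^2}+\Bigl(\frac{\pi_+}{(1-g)^2}+\frac{\pi_-}{(1+g)^2}-2\Bigr)\Delta .
\]
Zero inputs give $g=\Delta=0$ and $\pi_\pm=1$ at all times. Hence the derivative of the output map vanishes at $0$, and the second part of Lemma~\ref{lem:memory} applies.

\emph{Step 4: conclusion.} Let $\theta=c_1/\sqrt L$, with a small constant $c_1\le\gamma$, and take $c_0\le c_1^2$. For $i\in\W$ let $\varphi_i$ be the output map with $\alpha=\alpha_i$ and cutoff $\chi_\gamma$. For $i\in\N$ use $\alpha=0$ and cutoff $\chi_\theta$. Since $\nu\le1+1/\rho_0$, Lemma~\ref{lem:main} applies. Since $\eta\le\theta^2$, the right side of \eqref{sens} is at most $C\theta^2$.

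By Lemma~\ref{lem:conc}, the probability that some $|h_i^t|$ exceeds $\theta/2$ is at most
\[
4n(T+1)\exp\bigl(-1/(C\theta^2)\bigr)\le p
\]
for small $c_1$. Outside this event no cutoff has any effect. By Step 1 the scalar recursions are then the iterates of \eqref{classical}. Step 2 gives positivity and the bound on the products. The last equation of \eqref{scalarLP} gives the bound on the error.
\end{proof}

\section{Complexity for Fast Transforms}\label{sec:fast}

We now combine the three theorems with Lemma~\ref{lem:matrix}.

\begin{corollary}\label{cor:fast}
Let $U\in\R^{n\times n}$ be orthogonal with $|U_{ij}|\le K/\sqrt n$, and suppose that $U$ and $U^\T$ can be applied in $\Oh(n\log n)$ arithmetic operations. Let $A$ consist of $m$ uniformly random rows of $U$, chosen independently of the signal \eqref{model} and of the noise. Let $0<\varepsilon\le1/2$. Each of the following holds with probability at least $1-2p$, where $L=\log(2nT/p)$.
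\begin{enumerate}
\item Let $b=Ax^\natural$, $T=\lceil\gamma^{-1}\log(8/\varepsilon)\rceil$ and $m\ge CK^2L\max(k,L)$. Then $T$ iterations of the weighted method compute the solution of BP to within $\varepsilon R$ in the maximum norm. Under rule (P) each iteration costs $\Oh(n\log n)$ operations.
\item With Gaussian noise as in Theorem~\ref{thm:bpdn}, $\tau=C_2\varsigma\sqrt{\rho L}$ and $m\ge CK^2kL^3$, the same statement holds for the solution of BPDN.
\item Let $b=Ax^\natural$, $m\ge\rho_0n$, $T=\lceil C\log(n/\varepsilon)\rceil$ and $m\ge CK^2L^2\max(k,L)$, with constants depending on $\rho_0$. Then $T$ iterations of \eqref{classical} produce a strictly feasible primal--dual point with duality gap at most $\varepsilon R$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $AA^\T=I_m$. In the first case Lemma~\ref{lem:matrix} gives \textbf{P1}, $\delta\le c_0$ and $\eta\le c_0/\sqrt L$. In the second it gives in addition $\delta\le c_0/(C_2^2L)$. In the third it gives $\delta\le c_0$ and $\eta\le c_0/L$. Apply Theorems \ref{thm:bp}--\ref{thm:classical}. In the third case the duality gap is at most $4n\mu_T$.
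\end{proof}

For the discrete cosine and Hadamard matrices $K\le\sqrt2$. With $\varepsilon$ and $p$ inverse polynomial in $n$, both $T$ and $L$ are $\Oh(\log n)$. The weighted method with rule (P) then uses $\Oh(n\log^2n)$ operations in total.

Two further observations concern the model. First, the randomness can be moved from the signal to the measurements. If the columns of $A$ are multiplied by independent random signs, all the results hold for every fixed $k$-sparse signal, because reversing a column only exchanges $u_i$ and $v_i$ in either method. Second, in the noiseless case $R$ can be computed from the data. The least power of two above $2\|b\|_2/\sqrt\rho$ bounds $\|x^\natural\|_\infty$. It takes at most two values as the signs vary, so using it at most doubles the failure probability.

\section{Conclusions}

For incoherent fast transforms and signals with random signs, a matrix-free primal--dual IPM reaches inverse polynomial accuracy in $\Oh(\log n)$ iterations of cost $\Oh(n\log n)$. For Basis Pursuit with discrete cosine or Hadamard measurements, this needs no more measurements, up to a constant, than the recovery theorem of \cite{CR}. For Basis Pursuit Denoising our proof needs two more logarithmic factors. When $m/n$ is bounded below, one more logarithmic factor suffices to give the classical method a logarithmic iteration count on Basis Pursuit.

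The constants have not been optimized, and the results do not reach the phase transition of $\ell_1$ recovery. Theorem~\ref{thm:classical} bounds the number of exact Newton steps and says nothing about their cost. The adaptive predictor--corrector implementation of \cite{FGZ} is not covered, since its step sizes couple all coordinates.

\end{document}
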